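\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\tO}{\tilde{O}}

\title{A short proof of output-sensitive ERM\\ for data-driven algorithm design using inscribed balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Data-driven algorithm design tunes the parameters of an algorithm on sample instances. When each instance splits the parameter space into polyhedral pieces, empirical risk minimization (ERM) can be carried out by listing the pieces of the common refinement. Balcan, Seiler and Sharma showed how to do this in output-sensitive time, by augmenting Clarkson's algorithm for removing redundant inequalities. We give a short proof of their theorem whose only algorithmic black box is linear programming in fixed dimension. It rests on the fact that a ball inside a polyhedral cone touches no supporting hyperplane other than those of facets. This gives a facet-finding routine with no interior point, no ray shooting and no special treatment of degeneracy. The search over the pieces then passes only tuples of integers from one piece to the next.
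\end{abstract}

\section{Introduction}

Many algorithms have real parameters whose best values depend on the application. In data-driven algorithm design these values are learned from typical inputs \cite{GR16,Bal20}. For pricing, clustering and sequence alignment, the loss on one input is a simple function of the $d$ parameters on each piece of a polyhedral partition. The total loss on $m$ inputs is then simple on each piece of the overlay of $m$ partitions, and can be minimized piece by piece. The overlay is often much smaller than worst-case bounds suggest, so one wants to list it in time governed by its actual size.

The main theorem of Balcan, Seiler and Sharma \cite[Theorem 3.4]{BSS22} does this. Given the $m$ partitions, it lists the pieces of the overlay in time
\begin{equation}\label{eq:bss}
\tO\Big((d+m)|E_S|+m\,t_{\mathrm{LRS}}\sum_{c\in V_S}\LP(d,|I_c|+1)\Big).
\end{equation}
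Here $(V_S,E_S)$ is the adjacency graph of the pieces, $I_c$ is the set of facets of piece $c$, and $t_{\mathrm{LRS}}$ bounds the number of candidate facets (``locally relevant separators'') of a piece of one instance. The time to solve a linear program with $r$ variables and $s$ constraints is $\LP(r,s)$.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.30\textwidth}}
\toprule
Step & Prior proof \cite{BSS22} & This proof\\
\midrule
Finding the facets of a cell & Clarkson's theorem (cited), using an interior point, ray shooting and perturbation of rays & Read off the tight constraints of a linear program (Lemma \ref{lem:facets})\\[3pt]
State of the search & A sign vector over all hyperplanes and an interior point & $m$ integers\\[3pt]
Moving to a neighbor & Construct a point beyond the facet and track it in each instance & Follow pointers (Lemma \ref{lem:cross})\\
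\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of the bound \eqref{eq:bss}.}
\label{tab:compare}
\end{table}

\subsection{Our contributions}

\begin{enumerate}
\item We find the $f$ facets of a polyhedron given by $k$ inequalities using $k$ small linear programs and at most $f$ large ones (Lemma \ref{lem:facets}). The routine is a single pass over the inequalities, and its proof consists of two short observations.
\item We deduce the bound \eqref{eq:bss}, without its first term (Theorem \ref{thm:erm}). The algorithm is deterministic, outputs the facets of every piece, and makes no general position assumption. Section \ref{sec:main} contains the entire proof, and Table \ref{tab:compare} compares it with the original.
\end{enumerate}

As in \cite{BSS22}, the dimension $d$ is a fixed parameter. The proof there is for cells cut out by hyperplanes. Ours applies to all partitions whose cells meet facet to facet, which includes that case. The appendices treat other forms of input and are not used in Section \ref{sec:main}. Appendix \ref{app:input} recovers the bound of \cite[Theorem 3.2]{BSS22} for cells described by an oracle. Appendix \ref{app:general} treats cells that do not meet facet to facet. For convex partitions with no further structure, which the original argument does not cover either, we obtain only a bound quadratic in the number of pieces.

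\subsection{Key insights and challenges}

A piece of the overlay is described by up to $m\,t_{\mathrm{LRS}}$ inequalities, and the difficulty is to discard the redundant ones quickly. Clarkson \cite{Cla94} tests each inequality against only the facets found so far. If the test fails, he finds a new facet by shooting a ray from an interior point. The ray must be perturbed so that it avoids faces of lower dimension. A search built on this routine must also supply an interior point for each new cell, which takes care because the current cell does not reveal how thin its neighbor is.

A more direct response to a failed test is to minimize the offending affine function over the cell and collect the constraints that are tight at the optimum. This breaks down when redundant constraints pass through the optimum. Such ties are natural here: in sequence alignment, every boundary passes through the origin. We therefore optimize over the positions of a \emph{unit ball} in the cone over the cell. The cone always has room for the ball, and every constraint that the ball touches is a facet. No interior point is needed, so the search has none to construct or track.

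\subsection{Related work}

\emph{Data-driven algorithm design.} The learning framework is due to Gupta and Roughgarden \cite{GR16}; see \cite{Bal20} for a survey. The theorem proved here, and its applications, are due to \cite{BSS22}.

\emph{Redundancy removal.} We keep Clarkson's idea of testing against the known facets \cite{Cla94}. The closest precedent for Lemma \ref{lem:facets} is the algorithm of Fukuda, G\"artner and Szedl\'ak \cite{FGS15}, which also replaces ray shooting by a linear program over the whole system. It uses only sign information. It solves $O(f)$ large programs when no redundant constraint touches the polyhedron, and otherwise recurses on the dimension, with a bound of $O(df^d)$ large programs. Our addition is the choice of the program \eqref{eq:ball}, which uses the lengths of the constraint vectors to remove the degenerate case.

\emph{Cell enumeration.} Searching the adjacency graph is the standard way to list the cells of an arrangement \cite{AF96,Sle99,KP20}, and we share this outline with \cite{BSS22}. Naming a cell by a tuple of input cells, and changing all affected entries at once, follows Fukuda's algorithm for Minkowski sums \cite{Fuk04}. The dependence of such searches on the facet-to-facet property is known from parametric programming \cite{SKJ06}.

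\section{Preliminaries}

We fix notation for polyhedra, describe the input, and state the conventions for running times.

\subsection{Piecewise structure}

An \emph{inequality} is a vector $a=(a_0,\dots,a_d)$ with $(a_1,\dots,a_d)\ne0$. It stands for the condition $a(\rho):=a\cdot(1,\rho)\ge0$ on $\rho\in\R^d$, and is \emph{tight} at $\rho$ if $a(\rho)=0$. We scale every inequality to Euclidean length one in $\R^{d+1}$, so each halfspace has exactly one representative.

Let a finite set $L$ of inequalities define a full-dimensional polyhedron $c$, and let $I_c\subseteq L$ be the inequalities of its facets. We use two textbook facts \cite[Chapter 8]{Sch86}. First, $a\in I_c$ if and only if $a$ is the only tight member of $L$ at some point of $c$. Second, every subset of $L$ that defines $c$ contains $I_c$.

\begin{definition}[Facet-to-facet subdivision]
A \emph{subdivision} of a full-dimensional convex polyhedron $\cP\subseteq\R^d$ is a finite set of full-dimensional closed convex polyhedra, called \emph{cells}, with disjoint interiors and union $\cP$. A facet of a cell is \emph{inner} if it is not contained in the boundary of $\cP$. The subdivision is \emph{facet-to-facet} if each inner facet is also a facet of a second cell.
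\end{definition}

The cells cut out of $\cP$ by finitely many hyperplanes, as in \cite[Section 3]{BSS22}, have this property: reversing the inequality of an inner facet gives the second cell. So do the regions on which a maximum of finitely many affine functions is affine, as in two-part tariffs and sequence alignment.

Instance $i\in\{1,\dots,m\}$ has a utility (or loss) function $u_i$ on the parameter space $\cP$, whose pieces form a subdivision $C_i$. Each cell $b\in C_i$ is given by its list $I_b$ of facet inequalities. We write $t=t_{\mathrm{LRS}}\ge1$ and use only that $|I_b|\le t$. Each inner facet carries a pointer to the cell on its other side. These pointers are the adjacency information that \cite{BSS22} uses to track cells. If they are not supplied, they can be computed within our time bound (Lemma \ref{lem:pointers}).

\begin{definition}[Overlay]
The \emph{overlay} $V_S$ consists of the full-dimensional intersections $c=c_1\cap\dots\cap c_m$ with $c_i\in C_i$. These are the pieces of $\sum_i u_i$. We identify $c$ with its \emph{name} $(c_1,\dots,c_m)$, and write $L_c=I_{c_1}\cup\dots\cup I_{c_m}$ for the set of at most $mt$ inequalities defining it.
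\end{definition}

\subsection{Running times}

Following \cite[Table 1]{BSS22}, $\tO$ hides logarithmic factors and factors depending only on $d$. Constants in $O(\cdot)$ may also depend on $d$. We work in the real RAM, with square roots used only to scale the inequalities. A linear program with $r$ variables and $s$ constraints can be solved deterministically in time $r^{O(r)}s$ \cite{CM96}, the same bound that is used in \cite{BSS22}. Since the constraints must be read, both $\LP(d,s)$ and $\LP(d+1,s)$ are $\Theta(s)$. The factor depending on $d$ in all our bounds is $d^{O(d)}$.

\section{Output-sensitive enumeration of the pieces}\label{sec:main}

We first find the facets of one cell, then name the cell across a facet, and finally combine the two steps.

\subsection{Finding facets with a ball}

Let $L$ define a full-dimensional polyhedron $c$. Put $e_0=(1,0,\dots,0)\in\R^{d+1}$. For $h\in L$, consider the linear program
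\begin{equation}\label{eq:ball}
\text{minimize }\ h\cdot x\ \text{ over } x\in\R^{d+1}\quad\text{subject to}\quad a\cdot x\ge1\ \text{ for all } a\in L\cup\{e_0\}.
\end{equation}
Its feasible points are the centers of the unit balls inside the cone over $c$. It is feasible, as shown by a large multiple of $(1,z)$ for any interior point $z$ of $c$. Its objective is at least $1$, so it has an optimal solution.

\begin{algorithm}[h]
\caption{\textsc{Facets}$(L)$}\label{alg:facets}
\begin{algorithmic}[1]
\State $I\gets\emptyset$
\For{each $h\in L$}
  \If{some point satisfies $I$ and violates $h$}\label{line:test}
    \State solve \eqref{eq:ball} for $x$, and add to $I$ every $a\in L$ with $a\cdot x=1$\label{line:ball}
  \EndIf
\EndFor
\State \Return $I$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:facets}
If $k$ inequalities $L$ define a full-dimensional polyhedron $c$, then Algorithm \ref{alg:facets} returns $I_c$ in time
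\[
O\big(k\cdot\LP(d,|I_c|+1)+|I_c|\cdot\LP(d+1,k+1)\big)=O\big(k(|I_c|+1)\big).
\]
\end{lemma}

\begin{proof}
Let $x$ be optimal for \eqref{eq:ball}, and let $T=\{a\in L: a\cdot x=1\}$.

\emph{Every $a\in T$ defines a facet.} Let $y=x-a$, the point where the ball touches $a$. Then $a\cdot y=0$. Every other $a'\in L\cup\{e_0\}$ has $a'\cdot y\ge1-a'\cdot a>0$, because $a$ and $a'$ are distinct unit vectors. In particular $y_0>0$, so $y/y_0=(1,\rho)$ for a point $\rho\in c$ at which only $a$ is tight.

\emph{The set $T$ implies $h$.} Suppose $\rho$ satisfies $T$ and $h(\rho)<0$. Moving $x$ in the direction $(1,\rho)$ preserves the constraints in $T\cup\{e_0\}$, and the other constraints have slack. A small such move is therefore feasible. It decreases $h\cdot x$, a contradiction.

By the first observation, $I\subseteq I_c$ throughout. By the second, $I$ implies all of $L$ at the end, so $I=I_c$. Line \ref{line:ball} enlarges $I$ whenever it is executed, since $I$ implies $h$ afterwards and did not before. It therefore runs at most $|I_c|$ times. Each of the $k$ tests in Line \ref{line:test} is decided by minimizing $h(\rho)$ subject to $I$ and $h(\rho)\ge-1$.
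\end{proof}

\begin{example}
Describe a quadrant by $\rho_1\ge0$, $\rho_2\ge0$ and the redundant inequality $h(\rho)=(\rho_1+\rho_2)/\sqrt2\ge0$. At the minimum of $h$ over the quadrant, all three are tight. At an optimum of \eqref{eq:ball} we have $x_1=x_2=1$ and $h\cdot x=\sqrt2$, so only the two facets are selected.
\end{example}

\subsection{Crossing a facet}

Let $C_1,\dots,C_m$ be facet-to-facet, and let $g$ be an inequality whose hyperplane meets the interior of $\cP$. For an input cell $b$, let $b^g$ be the cell across the facet $g$ if $g\in I_b$, and let $b^g=b$ otherwise. For a name $c$, put $c^g=(c_1^g,\dots,c_m^g)$.

The \emph{input hyperplanes} are the distinct hyperplanes spanned by facets of input cells. Call a point \emph{simple} if it is interior to $\cP$ and lies on exactly one of them.

\begin{lemma}\label{lem:cross}
Let $y$ be a simple point, lying on the input hyperplane $g=0$. Near $y$, the side $g>0$ lies in a single cell $c\in V_S$, and the side $g<0$ lies in a single cell, whose name is $c^g$. If $c^g\ne c$, then $g\in I_c$.
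\end{lemma}

\begin{proof}
Take an open ball around $y$ that lies in $\cP$ and misses the other input hyperplanes. Let $B^+$ and $B^-$ be its halves $g>0$ and $g<0$. No cell boundary meets $B^+$, so $B^+$ lies in one cell $c_i$ of each $C_i$. For any input cell containing $y$, all its inequalities other than $\pm g$ hold strictly on the whole ball.

If $g\notin I_{c_i}$, this gives $B^-\subseteq c_i=c_i^g$. If $g\in I_{c_i}$, then $y$ lies on the facet shared with $c_i^g$, whose inequality for that facet is $-g$, and again $B^-\subseteq c_i^g$. So $c^g$ names a cell containing $B^-$. Finally, if $c^g\neq c$ then $g\in L_c$, and it is the only member of $L_c$ tight at $y$.
\end{proof}

\subsection{ERM over a sample of instances}

\begin{theorem}[{\cite[Theorem 3.4]{BSS22}}]\label{thm:erm}
Given facet-to-facet subdivisions $C_1,\dots,C_m$ of $\cP$ whose cells have at most $t$ facets, one can list all cells of the overlay $V_S$, with their facets and the neighbors across them, in time
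\[
\tO\Big(mt\sum_{c\in V_S}\LP(d,|I_c|+1)\Big).
\]
\end{theorem}

\begin{proof}
Run a breadth-first search on names, keeping those already seen in a balanced search tree. To process $c$, compute $I_c=\textsc{Facets}(L_c)$ and, for each inner facet $g\in I_c$, enqueue $c^g$ if it is new. The inner facets are those whose inequality carries a pointer in the input.

\emph{First cell.} Solving \eqref{eq:ball} for any input cell gives an interior point $z$ of $\cP$. For small $\epsilon>0$, the sign of an inequality $a$ at $z+(\epsilon,\dots,\epsilon^d)$ is that of the first nonzero entry of $(a(z),a_1,\dots,a_d)$. One pass over the input therefore names the cell containing this point. This takes time $O(mt|V_S|)$, since $|C_i|\le|V_S|$.

\emph{Correctness.} Every inner facet contains a simple point, so by Lemma \ref{lem:cross} every tuple generated is the name of a cell. Conversely, join the first cell to any other by a segment with generic interior endpoints. The segment avoids the pairwise intersections of input hyperplanes, which have dimension at most $d-2$, so it meets these hyperplanes only in finitely many simple points. By Lemma \ref{lem:cross}, each change of cell along it is a step $c\to c^g$ of the search. Hence every cell is reached.

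\emph{Running time.} We form $L_c$ by sorting at most $mt$ vectors to remove duplicates. Lemma \ref{lem:facets} gives $I_c$ in time $O(mt(|I_c|+1))$. Each of the at most $|I_c|$ names $c^g$ takes time $O(mt)$ to form and $O(m\log|V_S|)$ to look up. So cell $c$ costs $\tO(mt(|I_c|+1))=\tO(mt\cdot\LP(d,|I_c|+1))$.
\end{proof}

The name of a cell specifies the piece of each $u_i$ that applies on it. As in \cite{BSS22}, ERM is completed by optimizing the sum of these piece functions over each cell.

\section{Conclusion}

The output-sensitive ERM theorem of \cite{BSS22} follows from a graph search and one geometric observation about inscribed balls. The same routine can replace Clarkson's algorithm for any full-dimensional polyhedron in fixed dimension. We do not know whether the bound \eqref{eq:bss} extends to arbitrary convex subdivisions, where one facet may border many cells.

\appendix

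\section{Cells given without pointers or by an oracle}\label{app:input}

To match the two sides of a facet $\varphi$, we assign it a canonical point by fixing coordinates one at a time, as in \cite{FS16}. Fix $\rho_1$ at the midpoint of its range on $\varphi$, fix $\rho_2$ at the midpoint of its range on the resulting slice, and so on. If a range is a half-line, use its point at distance one from the end. If it is all of $\R$, use $0$. Call the resulting point the \emph{center} of $\varphi$.

The center depends only on the set $\varphi$ and is found by $2d$ linear programs. Each slicing hyperplane meets the relative interior of the previous slice, so the center lies in the relative interior of $\varphi$. In a facet-to-facet subdivision, such a point lies on no other facet. Two facets therefore have the same center exactly when they are the same set.

\begin{lemma}\label{lem:pointers}
The pointers can be computed from the lists $I_b$ within the time bound of Theorem \ref{thm:erm}.
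\end{lemma}

\begin{proof}
For each $C_i$, compute the center of each facet of each cell in time $O(t)$, and sort the centers to match them. Each facet of a cell $b\in C_i$ contains a facet of an overlay cell inside $b$. So there are at most $\sum_{c\in V_S}|I_c|$ centers to compute for each $i$.
\end{proof}

Next, suppose that a subdivision $C$ is accessed through a procedure such as \textsc{ComputeLocallyRelevantSeparators} in \cite{BSS22}. Given a point interior to a cell, the procedure returns in time $T$ at most $t$ inequalities defining that cell. The count includes those of $\cP$, as it does for the list passed to Clarkson's algorithm in \cite{BSS22}. We allow queries of the form $y+\epsilon v$ with $\epsilon>0$ infinitesimal.\footnote{If $C$ is cut out by a set $H$ of hyperplanes and the procedure accepts only ordinary points, a scan of $H$ and the facets of $\cP$ gives a suitable real $\epsilon$. This adds one scan per cell.} The following is the bound of \cite[Theorem 3.2]{BSS22}, without its term for the edges of the adjacency graph.

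\begin{theorem}
Suppose that $C$ is facet-to-facet. Given the facets of $\cP$ and a point interior to one cell, all cells and their facets can be listed in time $\tO\big(|C|\,T+t\sum_{c\in C}\LP(d,|I_c|+1)\big)$.
\end{theorem}

\begin{proof}
Keep a dictionary of the centers of the inner facets that have been seen from only one side. On finding a cell, run \textsc{Facets}, and recognize its inner facets by lookup among the inequalities of $\cP$. For each inner facet, insert its center if it is absent and delete it if it is present.

While the dictionary is nonempty, query the procedure just beyond a stored center. This always gives a new cell, so there are $|C|$ queries in all. When the dictionary is empty, the set of cells found is closed under crossing facets, and the segment argument of Theorem \ref{thm:erm} shows that it is all of $C$. The facets and centers of a cell $c$ cost $\tO(t(|I_c|+1))$.
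\end{proof}

\section{Cells that do not meet facet to facet}\label{app:general}

A search that follows one neighbor per facet, like ours and that of \cite{BSS22}, needs some hypothesis on the cells.

\begin{example}
Divide $[0,3]^2$ into the square $[1,2]^2$ and the rectangles
\[
[0,2]\times[0,1],\quad[2,3]\times[0,2],\quad[1,3]\times[2,3],\quad[0,1]\times[1,3].
\]
Every inner facet of a rectangle borders another rectangle, so the search may never enter the square.
\end{example}

The partitions for linkage-based clustering and item pricing in \cite{BSS22} need not be facet-to-facet, but they are \emph{nested}. This means that they arise from $\{\cP\}$ by repeatedly replacing a cell with a facet-to-facet subdivision of it, once for each merge or buyer. A pointer no longer determines the next cell, so we assume that cells can be \emph{tracked}: given $b\in C_i$, a point $y\in b$ interior to $\cP$ and a direction $v$, the cell of $C_i$ containing $y+\epsilon v+(\epsilon^2,\dots,\epsilon^{d+1})$ for small $\epsilon>0$ is found in time $O(t)$. The analysis in \cite{BSS22} charges $O(1)$ per instance for tracking.

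\begin{theorem}
For nested subdivisions whose cells can be tracked, the cells of $V_S$ and their facets can be listed within the time bound of Theorem \ref{thm:erm}.
\end{theorem}

\begin{proof}
Run the same search, but cross each inner facet by tracking along its outward normal from the relative interior point found in the proof of Lemma \ref{lem:facets}. This costs $O(mt)$ per facet, as before. It remains to show that every cell is reached.

Restricting a facet-to-facet subdivision to a full-dimensional convex polyhedron $Q$ preserves the property. Indeed, an inner facet of $b\cap Q$ is $\psi\cap Q$ for a facet $\psi$ that $b$ shares with some $b'$, and it is also a facet of $b'\cap Q$. Refining by $C_1,\dots,C_m$ in turn thus shows that $V_S$ is nested.

We claim, by induction from the leaves of this hierarchy, that if the search visits one cell inside a node $Q$ then it visits all of them. The visited cell lies in a child $Q'$ of $Q$, so all cells in $Q'$ are visited. If $Q'$ shares a facet $\psi$ with a sibling, one of these cells has a facet inside $\psi$, and crossing it enters the sibling. The children of $Q$ are connected through shared facets by the segment argument. This proves the claim, and we apply it to $Q=\cP$.
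\end{proof}

With no structure and no adjacency information, we still obtain the quadratic dependence on $R_\Sigma=|V_S|$ reported for general $d$ in \cite[Table 1]{BSS22}.

\begin{theorem}
For arbitrary subdivisions $C_1,\dots,C_m$ whose cells have at most $t$ facets, the cells of $V_S$ and their facets can be listed in time $\tO\big(mt\,(R_\Sigma^2+\sum_{c\in V_S}|I_c|)\big)$. This is $\tO(mtR_\Sigma^2)$ if $\cP$ has $O(1)$ facets.
\end{theorem}

\begin{proof}
Recursively list the names in the overlay of each half of the instances. Keep a pair of names if the constraints of \eqref{eq:ball} for their combined inequalities are feasible, which happens exactly when the intersection is full-dimensional. Every partial overlay is refined by $V_S$, so it has at most $R_\Sigma$ cells. A merge involving $k$ instances therefore costs $O(ktR_\Sigma^2)$, and each of the $\lceil\log_2 m\rceil$ levels costs $O(mtR_\Sigma^2)$. Finally, run \textsc{Facets} on each cell.

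For the last assertion, distinct inner facets of a cell have $(d-1)$-dimensional contact with distinct cells, by convexity. So each cell has fewer than $R_\Sigma$ inner facets.
\end{proof}

\end{document}
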